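# Exact Conic Formulations of Generalized Moment Problems: an Operator Relative Entropy Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A univariate moment problem with piecewise polynomial data is a semidefinite program. We ask whether an equally exact conic formulation exists for nonstandard moments, such as exponential, logarithmic and entropy moments. We prove that every univariate moment problem whose data are written piecewise with arithmetic operations, exponentials and logarithms is a finite program over operator relative entropy cones. The support may be unbounded, the data may be singular, and no convexity or Chebyshev property is assumed. We also prove that semidefinite and scalar relative entropy cones, in any number and size, do not suffice. They represent the newsvendor bound with a mean and one exponential moment, but fail once the variance or a second exponential moment is added.

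## 1. Introduction

The generalized moment problem maximizes $\mathbb E[g(X)]$ over distributions with prescribed moments $\mathbb E[h_i(X)]$. For piecewise polynomial data, Bertsimas and Popescu (2005) turn it into a semidefinite program (SDP). Their formulation is exact and requires no knowledge of the optimal support.

Guo, He, Jiang and Wang (2022) study nonstandard moments through an optimality system, whose support structure must be identified problem by problem. They compare this method with the SDP approach and with the relative entropy (RE) formulation of Das et al. (2021) for the 1st and $t$-th moments. They note that neither of those formulations covers their exponential moment problem, and that no efficient exact method is available in general.

This suggests a question. *Is there one standard family of cones that does for nonstandard moments what semidefinite cones do for polynomial moments?*

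### 1.1. Our Contributions

1. Operator relative entropy cones form such a family (Theorem 1). They give exact formulations for any finite list of functions such as $x^t$, $e^{tx}$, $\log^2x$, $x\log x$, $e^{x^2}$, $\log(1+e^x)$ and $(x-q)_+$, on bounded or unbounded supports.

2. The SDP and RE approaches combined already fail for newsvendor problems with three moments (Theorem 2). In particular, they fail for the mean, the variance and one exponential moment.

Theorem 1 is an existence result. We do not bound the size of the formulation, and we make no claim about its practical speed.

### 1.2. Related Literature

The closest result is due to Scheiderer (2018a): the closed convex hull of every semialgebraic curve has a semidefinite representation. Theorem 1 is a transcendental counterpart. Averkov and Scheiderer (2023) give explicit representations for monomial curves, and we follow them in studying extreme nonnegative functions through their zeros.

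For transcendental data, the RE certificates of Chandrasekaran and Shah (2016) are exact for exponential sums with one negative term. Dressler and Murray (2022) and Choi et al. (2026) develop hierarchies of relaxations. Faybusovich (2002) computes barriers for cones of Chebyshev systems, without reducing them to standard cones. Fawzi et al. (2019) approximate the operator relative entropy cone by semidefinite cones, and Fawzi and Saunderson (2023) give an optimal self-concordant barrier for it. Interior-point methods therefore apply to our formulations.

Our proofs use the factorization view of conic lifts (Gouveia et al. 2013), knot insertion for splines (Boehm 1980), and asymptotic scales for exp-log functions (Richardson et al. 1996). As in Fawzi et al. (2019), we approximate $\log y$ through its integral representation after taking a high root of $y$.

The obstructions of Averkov (2019) and Saunderson (2020) concern blocks of bounded size or face-chain length. Those of Scheiderer (2018b) concern semidefinite cones alone. Theorem 2 allows arbitrary semidefinite blocks together with RE cones, and rests on the differential algebra of Ax (1971).

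### 1.3. Outline and Notations

Section 2 states the results and introduces certificates. Sections 3 and 4 prove Theorem 1, with one lemma deferred to the appendix. Section 5 proves Theorem 2.

Zeros are counted with multiplicity. For germs at $+\infty$, $f\prec f_1$ means $f/f_1\to0$. The letters $c$ and $C$ in inequalities denote positive constants that may change from line to line.

## 2. Exact Formulations for the Generalized Moment Problem

### 2.1. Problem formulation and main results

For $\Omega\subseteq\mathbb R$ and $h_0=m_0=1$, consider

$$Z_P=\sup_{F\ge0}\Big\{\int_\Omega g\,dF:\ \int_\Omega h_i\,dF=m_i,\ i=0,\dots,n\Big\}.\tag{GMP}$$

Let $\mathbf h=(h_0,\dots,h_n,g)$. The vectors $\int\mathbf h\,dF$ form the convex cone $\mathcal M$ generated by $\mathbf h(\Omega)$. An *exact formulation* over cones $\mathcal C_1,\dots,\mathcal C_r$ consists of linear maps $A_j,B$ on a finite-dimensional space such that

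$$\mathcal M\subseteq S:=\{B\xi:\ A_j\xi\in\mathcal C_j,\ j=1,\dots,r\}\subseteq\operatorname{cl}\mathcal M .$$

Then $S$ and $\mathcal M$ have the same relative interior. Hence $Z_P=\sup\{\tau:(\mathbf m,\tau)\in S\}$ for every $\mathbf m$ in the relative interior of the cone of feasible moment vectors, which is the usual condition for strong duality.

The *operator relative entropy cone* is

$$\mathcal K_d=\operatorname{cl}\big\{(X,Y,T):\ T\succeq-X^{1/2}\log(X^{-1/2}YX^{-1/2})X^{1/2}\big\},$$

where the matrices are real symmetric of order $d$ and $X,Y$ are positive definite. The cone $\mathcal K_1$ is the RE cone, also called the exponential cone.

A function on an open interval is *exp-log* if it is built from $x$ and real constants by addition, multiplication, $\exp$, division by nonvanishing functions, and logarithms of positive functions. The data are *piecewise exp-log* if $\Omega$ is a finite union of points and open intervals, and all data are exp-log on each of these intervals.

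**Theorem 1.** *If the data of (GMP) are piecewise exp-log, then (GMP) has an exact formulation over finitely many cones $\mathcal K_d$.*

Some restriction on the data is necessary, since such a formulation makes $\operatorname{cl}\mathcal M$ definable in the real exponential field $\mathbb R_{\exp}$.

**Theorem 2.** *Let $\Omega=\mathbb R_+$ and $g(x)=(x-q)_+$ with $q>0$. Suppose that the moment functions include $1$, $x$ and one of the following pairs:*

1. *$x^2$ and $e^{tx}$, with $t\ne0$;*
2. *$e^{tx}$ and $e^{t'x}$, with $t,t'$ distinct and nonzero;*
3. *$x^2$ and $x\log x$;*
4. *$x^2$ and $x^t$, with $t>0$ irrational.*

*Then (GMP) has no exact formulation over semidefinite cones and copies of $\mathcal K_1$.*

With only $1,x,e^{tx}$, as in Guo et al. (2022), scalar cones do suffice. The objective is affine on $[0,q]$ and on $[q,\infty)$. Over each piece, the closed convex hull of the graph of $e^{tx}$ is its epigraph cut by linear inequalities.

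### 2.2. Certificates

A family of functions on a set $J$ is *certified* if there are a finite-dimensional function space $W$, finitely many functions $y:J\to(0,\infty)$, and an integer $N$ such that every member is a finite sum of terms $p^2\Lambda(y)$. Here $p\in W$ and

$$\Lambda(y)=\sum_{|i|\le N}a_iy^i-b\log y\ \ge0\quad\text{for all }y>0,\qquad b\ge0 .$$

For functions depending on parameters, we write $f\sqsubseteq f_1$ if the family $f_1-f$ is certified. This implies $f\le f_1$. The data $W,y,N$ must not depend on the parameters.

The following operations preserve certification:

- sums, finite unions of families, and multiplication by nonnegative scalars;
- multiplication by a fixed nonnegative function, or by squares from a fixed finite-dimensional space;
- a fixed substitution of the variable;
- gluing over a finite partition of $J$.

Every nonnegative family on a single point is certified.

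**Lemma 1 (From certificates to formulations).** *If the nonnegative functions in $\operatorname{span}(h_0,\dots,h_n,g)$ are certified on $\Omega$, then (GMP) has an exact formulation over cones $\mathcal K_d$.*

*Proof.* For each $y$, let $\mathbf b$ be the vector of the functions $y^ip_r$, where $|i|\le N$ and $(p_r)$ is a basis of $W$. Then

$$\Phi_y=(\mathbf b\mathbf b^T,\ y\,\mathbf b\mathbf b^T,\ -\log y\;\mathbf b\mathbf b^T)$$

takes values in a cone $\mathcal K_d$. Let $S$ consist of the vectors $\ell(\mathbf h)$, where $\ell$ is a finitely supported signed measure with $\ell(\Phi_y)\in\mathcal K_d$ for every $y$. This set has the required form, with $\xi$ ranging over the span of the vectors $(\mathbf h(x),(\Phi_y(x))_y)$. It contains $\mathcal M$. By biduality, it remains to show that $\ell(p^2\Lambda(y))\ge0$.

Fix $p\neq0$ and put $\ell_p(\varphi)=\ell(p^2\varphi(y))$ and $\mathbf w=(y^i)_{|i|\le N}$. By Jensen's operator inequality (Hansen and Pedersen 2003), compressions map operator relative entropy cones into one another. Hence

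$$(X,Y,T):=\ell_p(\mathbf w\mathbf w^T,\ y\,\mathbf w\mathbf w^T,\ -\log y\;\mathbf w\mathbf w^T)\in\mathcal K_{2N+1}.$$

After adding an arbitrarily small positive measure to $\ell_p$, we may assume that the Hankel matrices $X,Y$ are positive definite. Gaussian quadrature gives a positive measure $\nu$ with $2N+1$ atoms $y_i>0$ that agrees with $\ell_p$ on $y^{-2N},\dots,y^{2N+1}$. Thus $X=GG^T$ and $Y=G\operatorname{diag}(y_i)G^T$ with $G$ invertible, so $T\succeq-G\operatorname{diag}(\log y_i)G^T$. The central entry gives $\ell_p(\log y)\le\int\log y\,d\nu$. Therefore $\ell_p(\Lambda)\ge\int\Lambda\,d\nu\ge0$. ∎

We construct certificates in three steps.

| Step | Task | Results |
|---|---|---|
| 1 | Certify exponential polynomials | Lemmas 2–4, Proposition 1 |
| 2 | Approximate bounded exp-log germs by polynomials, with certified errors | Lemmas 5–8 |
| 3 | Split any nonnegative function into pieces covered by Steps 1 and 2 | Proposition 2 |

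## 3. Exponential polynomials

### 3.1. Problem formulation and main result

For a list $\boldsymbol\lambda=(\lambda_0\le\dots\le\lambda_n)$, let $U(\boldsymbol\lambda)$ be spanned by the functions $x^je^{\lambda x}$, with $j$ less than the multiplicity of $\lambda$ in the list. By Rolle's theorem, a nonzero member has at most $n$ real zeros. We call it *saturated* if it has exactly $n$.

**Proposition 1.** *For every $\boldsymbol\lambda$ and every closed interval $I$, bounded or not, the members of $U(\boldsymbol\lambda)$ that are nonnegative on $I$ are certified on $I$.*

A certificate on $\mathbb R$ is *stationary* if $W$ consists of exponential polynomials and each $y$ has the form $e^{\varepsilon x}$, $\varepsilon\in\mathbb R$. We can then enlarge $W$ to a translation-invariant space, so all translates of the family are certified as well.

### 3.2. Proof of Proposition 1

The nonnegative functions in a finite-dimensional space form a closed pointed cone. It therefore suffices to certify those that span extreme rays, which we call *extreme*.

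**Lemma 2 (Zeros of extreme functions).** *Let $V$ be a finite-dimensional space of analytic functions on a closed interval $I$, and let $f\in V$ be extreme. If every member of $V$ is $O(f)$ at the infinite ends of $I$, then $f$ has at least $\dim V-1$ zeros in $I$.*

*Proof.* Otherwise some $f_1\in V$, not proportional to $f$, vanishes at all zeros of $f$. Then $f_1/f$ is bounded on $I$, so $f\pm\varepsilon f_1\ge0$ for small $\varepsilon>0$. This contradicts extremality. ∎

In particular, an extreme exponential polynomial is saturated in the smallest space $U(\boldsymbol\lambda)$ containing it, and all its real zeros lie in $I$.

**Lemma 3 (Insertion of exponents).** *Let $f\ge0$ on $\mathbb R$ be saturated in $U(\lambda_0,\dots,\lambda_n)$. Let $\boldsymbol\mu$ be a finite ordered list containing $\boldsymbol\lambda$. Then $f$ is a sum of nonnegative functions from the windows $U(\mu_i,\dots,\mu_{i+n})$.*

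*Proof.* We insert one exponent $\mu$ at a time and keep all summands saturated. Only the case $\lambda_0<\mu<\lambda_n$ needs attention.

In the enlarged space, the functions vanishing at the zeros of $f$ form a plane. This plane contains a nonzero $f_1$ from the window that omits $\lambda_n$, and a nonzero $f_2$ from the window that omits $\lambda_0$. They are independent, because the windows intersect in a space $U(\cdot)$ of dimension $n$. After scaling, $f=f_1+f_2$.

Comparing dominant terms gives $f_1/f\to1$ at $-\infty$ and $f_2/f\to1$ at $+\infty$. Both summands are saturated, so these ratios have neither zeros nor poles. Hence both are positive. ∎

**Corollary 1.** *For fixed $\varepsilon$ and $N$, the functions in $\operatorname{span}\{e^{j\varepsilon x},xe^{j\varepsilon x}:|j|\le N\}$ that are nonnegative on $\mathbb R$ have stationary certificates.*

*Proof.* For an extreme function with $n$ zeros, insert the missing multiples of $\varepsilon/(n+1)$. Each window has at most one repeated exponent. Its nonnegative members therefore have the form $e^{\lambda x}\Lambda(e^{\pm\varepsilon x/(n+1)})$. ∎

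Higher powers of $x$ are the main difficulty. The next lemma is proved in the appendix.

**Lemma 4 (One repeated exponent).** *The members of $U_{m,N}=\operatorname{span}\{1,x,\dots,x^m,e^x,\dots,e^{Nx}\}$ that are nonnegative on $\mathbb R$ have stationary certificates.*

*Proof of Proposition 1.* First let $I=\mathbb R$, and let $f\ge0$ be saturated in $U(\lambda_0,\dots,\lambda_n)$. If all exponents coincide, $f$ is a sum of squares. Otherwise, raise the multiplicity of each exponent to $n$, and insert $n$ equally spaced exponents between each two neighbors. Every window then consists of copies of one original exponent and an arithmetic progression on one side of it. After rescaling $x$ and dividing by an exponential, the window becomes some $U_{m,N}$. Lemmas 3 and 4 apply.

For general $I$, an extreme function can change sign only at an endpoint. Multiplying it by $1$, $x-a$, $b-x$ or $(x-a)(b-x)$, where $a,b$ are the finite endpoints, makes it nonnegative on $\mathbb R$. The product lies in a fixed space $U(\cdot)$ and is thus certified. We divide by the fixed factor in the interior of $I$ and glue in the endpoints. ∎

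## 4. Exp-log moment functions

### 4.1. Polynomial approximation with certified errors

Let $I$ be a compact interval. We call $\varphi\in C^\infty(I)$ *tame* if the following holds for every $k$. For each $Z(s)=\prod_{i=1}^k(s-v_i)$ with $v_i\in I$, there is a polynomial $\varphi_Z$ such that

$$\pm(\varphi-\varphi_Z)\sqsubseteq CZ^2 .$$

The constant $C$, the degree of $\varphi_Z$ and its coefficients must be bounded independently of the $v_i$. Recall from Proposition 1 that pointwise inequalities between polynomials of bounded degree are certified.

**Lemma 5 (Tame functions).** *Sums, products and compositions of tame functions are tame. For each integer $M\ge0$, the following functions are tame:*

1. *$s^{-M}e^{-1/s}$ on $[0,1]$;*
2. *$s^{-M}(\psi-T_M\psi)$ on $[-\frac12,\frac12]$, where $\psi$ is $e^s$, $\log(1+s)$ or $1/(1+s)$, and $T_M\psi$ is its Taylor polynomial of degree less than $M$.*

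*Proof.* For the listed functions, let $\varphi_Z$ be the Hermite interpolant at the zeros of $Z^2$. By smoothness, its coefficients are bounded and $CZ^2\pm(\varphi-\varphi_Z)\ge0$. Substitute $s=1/x$, $s=x$ or $s=e^x-1$, and clear a fixed nonnegative denominator. Proposition 1 then certifies these inequalities.

Sums are immediate. If $\pm r\sqsubseteq CZ^2$ and $0\le b\le1$ is a fixed function, then $\pm br\sqsubseteq CbZ^2\sqsubseteq CZ^2$. We may therefore multiply errors by bounded combinations of fixed bounded functions. Products are then covered by

$$\varphi\psi-\varphi_Z\psi_Z=\psi(\varphi-\varphi_Z)+\varphi_Z(\psi-\psi_Z).$$

For $\psi\circ\varphi$, apply the tameness of $\psi$ at the nodes $\varphi(v_i)$. This approximates $\psi\circ\varphi$ by a bounded combination of the tame powers $\varphi^j$, with certified error $C\prod_i(\varphi-\varphi(v_i))^2$. It remains to bound this product.

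Each factor $(\varphi-\varphi(v))^2$ is a bounded combination of $1,\varphi,\varphi^2$. So it differs from a polynomial by a certified error $C(s-v)^2$. That polynomial is itself at most $C(s-v)^2$, because $\varphi$ is Lipschitz. Hence $(\varphi-\varphi(v))^2\sqsubseteq C(s-v)^2$. Replacing one factor at a time gives the bound $CZ^2$. ∎

**Lemma 6 (Perturbed polynomials).** *Let $\varphi_0,\dots,\varphi_N$ be tame on $[0,\tau_0]$, with $N\ge1$ and $\varphi_j(s)\sim s^j$ as $s\to0$. For all small $\tau>0$, their linear combinations that are nonnegative on $[0,\tau]$ are certified there.*

*Proof.* Let $f$ be such a combination with a unit coefficient vector. The matrix $(\varphi_j^{(i)}(0))$ is triangular and invertible. So for small $\tau\le1$, some $j\le N$ satisfies $|f^{(j)}|\ge c$ on $[0,\tau]$, where $c$ is independent of $f$ and $\tau$.

Let $E$ consist of $0$, $\tau$ and the zeros of $f,\dots,f^{(j-1)}$ in $[0,\tau]$. It has at most $N^2+2$ points. Put $e(s)=\operatorname{dist}(s,E)$. For $i<j$, integrate $f^{(i+1)}$ from $s$ over a distance $e(s)/2$, in the direction in which $|f^{(i)}|$ decreases. Downward induction gives $|f^{(i)}|\ge c\,e^{j-i}$. Thus $f\ge cZ_1^2$, where $Z_1=\prod_{v\in E}(s-v)^N$.

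Take $Z=sZ_1$. Tameness gives $\pm(f-f_Z)\sqsubseteq CZ^2$, with $C$ independent of $\tau$. The polynomial $f_Z-CZ^2$ is at least $(c-2C\tau^2)Z_1^2$. For small $\tau$, we obtain $0\sqsubseteq f_Z-CZ^2\sqsubseteq f$. ∎

### 4.2. A coordinate in which bounded germs are tame

Let $\mathcal H$ be the set of germs at $+\infty$ of exp-log functions. By Hardy (1910), $\mathcal H$ is a field closed under differentiation. Each member eventually has constant sign and has a limit in $[-\infty,\infty]$.

For $t_1,\dots,t_p\in\mathcal H$ tending to $+\infty$, put $F_0=\mathbb R$. Let $F_j$ be the smallest field that contains $\mathbb R$ and all real powers of $t_1,\dots,t_j$, and that is closed under $\eta\mapsto e^\eta$ and $\eta\mapsto\log(1+\eta)$ for $\eta\to0$. We call $(t_1,\dots,t_p)$ a *scale* if $t_1$ is $x$ or an iterated logarithm of $x$, and

$$\log t_{j-1}\prec\log t_j\in F_{j-1}\qquad(j\ge2).$$

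A *monomial* is a product $\prod_jt_j^{r_j}$ with real exponents. Monomials are totally ordered by $\prec$. A germ is *tame* if, as a function of $s=1/\log t_1$, it extends to a tame function on some $[0,\tau]$.

**Lemma 7 (Expansions in a scale).** *For every scale and every $j\ge1$:*

1. *each nonzero $h\in F_j$ is asymptotic to a constant times a monomial in $t_1,\dots,t_j$;*
2. *if $h\in F_j$ and $h=O(b)$ for some $b\in F_{j-1}$, then $h=b_0+\eta$, where $b_0\in F_{j-1}$ and $\eta$ is tame and tends to $0$;*
3. *each bounded $h\in F_j$ is tame.*

*Proof.* Consider the ring of finite sums of germs $\mathfrak n\,G(\mathfrak m_1,\dots,\mathfrak m_r)$. Here $G$ is a convergent power series, $\mathfrak n$ and the $\mathfrak m_i$ are monomials in $t_1,\dots,t_j$, and $\mathfrak m_i\to0$. Expand a nonzero member $h$ into an absolutely convergent series of monomials, and collect equal terms. By Dickson's lemma, there is a largest monomial $\mathfrak d$ with a nonzero coefficient $a$.

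For each $\mathfrak n$, the set of multi-indices $\alpha$ with $\mathfrak n\mathfrak m^\alpha\prec\mathfrak d$ is closed upward and has finitely many minimal elements. Hence $h=a\mathfrak d(1+\eta)$, where $\eta$ is a convergent series without constant term in finitely many monomials tending to $0$. The ring is therefore a field closed under the two operations, so it contains $F_j$. This proves part 1.

We prove parts 2 and 3 by induction on $j$. Put $\omega=1/t_j$. We first claim that

$$b\,\omega^\varepsilon\ \text{ is tame for all } b\in F_{j-1},\ \varepsilon>0.\tag{1}$$

For $j=1$, this germ is a constant times $e^{-\varepsilon/s}$. For $j\ge2$ and $b\ne0$, part 1 gives $\log|b|=a\log t_1+b_1$, with $a\in\mathbb R$, $b_1\in F_{j-1}$ and $b_1\prec\log t_j$. The germ $\varphi=\varepsilon\log t_j-b_1\in F_{j-1}$ tends to $+\infty$, so it exceeds a positive power of $t_1$. For a large integer $M$, write

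$$|b|\,\omega^\varepsilon=(t_1^a\varphi^{-M})(\varphi^Me^{-\varphi}).$$

Both $t_1^a\varphi^{-M}$ and $1/\varphi$ are bounded members of $F_{j-1}$, and hence tame. Lemma 5 gives (1).

Let $\mathcal A$ be the set of $h\in F_j$ that have, for every $N$, a finite expansion

$$h=\sum_ib_i\omega^{r_i}+\omega^N\rho,\qquad b_i\in F_{j-1},\quad r_i\in\mathbb R,\quad \rho\text{ tame}.$$

By (1), $\mathcal A$ is a ring. Call $\eta\in\mathcal A$ *small* if it equals $\omega^\varepsilon$ times a tame germ for some $\varepsilon>0$. If $\eta$ is small, Taylor's formula and Lemma 5 show that $e^\eta$, $\log(1+\eta)$ and $1/(1+\eta)$ belong to $\mathcal A$.

For nonzero $h\in\mathcal A$, part 1 lets us choose $N$ with $\omega^{N-1}\prec h$. Factoring out the term with the least exponent and using (1) gives

$$h=b\,\omega^r(1+\eta),\qquad 0\ne b\in F_{j-1},\quad\eta\text{ small}.$$

So $\mathcal A$ is a field. If $h$ is bounded by a member of $F_{j-1}$, then $r\ge0$, and $h=b_0+\eta_1$ with $b_0\in F_{j-1}$ and $\eta_1$ small. If moreover $h\to0$, then

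$$e^h=e^{b_0}e^{\eta_1},\qquad\log(1+h)=\log(1+b_0)+\log\Big(1+\frac{\eta_1}{1+b_0}\Big)$$

belong to $\mathcal A$. Hence $\mathcal A=F_j$, and parts 2 and 3 follow. ∎

**Lemma 8 (A common coordinate).** *Let finitely many germs $r_i\in\mathcal H$ tend to $+\infty$. There are a coordinate $s$, equal to the reciprocal of an iterated logarithm of $x$, and integers $k_i\ge1$ with the following property. If $\ell_i$ is the $k_i$-fold logarithm of $r_i$, then $1/\ell_i$ is a tame function of $s$ and $1/\ell_i\sim s$.*

*Proof.* We first find a scale whose field $F_p$ contains all $r_i$. Starting from the scale $(x)$, it suffices to accommodate $\log h$ and $e^h$ for $h\in F_p$. For $\log h$, we prepend $\log t_1$ to the scale and use Lemma 7(1).

For $e^h$, subtract real multiples of $\log t_p,\dots,\log t_2$ from $h$ until $h$ has the same order as none of them. This changes $e^h$ by a monomial. If $h$ is now bounded, then $e^h\in F_p$. Otherwise $\log t_1\prec h$ by Lemma 7(1). Thus $\log t_j\prec h\prec\log t_{j+1}$ for some $j$, with no upper bound if $j=p$. Repeated use of Lemma 7(2) gives $h=b+o(1)$ with $b\in F_j$. We insert $e^{|b|}$ after $t_j$, and the new field contains $e^h$.

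Now prepend $t_0=\log t_1$. Let $F^+$ be the field of the extended scale, and put $s=1/\log t_0$. Suppose that $r\in F^+$ tends to $+\infty$ and that its dominant monomial involves only $t_1,\dots,t_j$, with $t_j$ present. Then $\log r\in F^+$ and $\log r\sim a\log t_j$ for some $a>0$. If $j\ge2$, the dominant monomial of $\log r$ involves only $t_1,\dots,t_{j-1}$. If $j=1$, it is $t_0$.

Thus some iterated logarithm $\tilde r_i$ of $r_i$ lies in $F^+$ and satisfies $\tilde r_i\sim a_it_0$. Then $\ell_i=\log\tilde r_i=1/s+\beta_i$, with $\beta_i\in F^+$ bounded. By Lemmas 5 and 7, $1/\ell_i=s/(1+s\beta_i)$ is tame. ∎

### 4.3. Proof of Theorem 1

**Proposition 2.** *Let $V\subset\mathcal H$ be finite-dimensional. For large $T$, the members of $V$ that are nonnegative on $[T,\infty)$ are certified there.*

*Proof.* We use Descartes' rule in the following form. For positive germs $\varphi_0\prec\dots\prec\varphi_d$ in $\mathcal H$ and large $T$, a nonzero combination has at most $d$ zeros in $[T,\infty)$. If it has exactly $d$, its coefficients alternate strictly in sign. This is clear for $d\le1$. For larger $d$, divide by $\varphi_0$ or by $\varphi_d$, differentiate, and use induction. L'Hôpital's rule shows that the order $\prec$ is preserved.

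Choose a positive basis $f_0\prec\dots\prec f_n$ of $V$, and apply Lemma 8 to the ratios $r_i=f_{i+1}/f_i$. Fix $i$, write $r=r_i$ and $k=k_i$, and let $z_j$ be the $j$-fold logarithm of $r$. Between $f_i$ and $f_{i+1}$, insert $f_i$ times the members of the following blocks:

$$(z_k,\dots,z_k^n),\ \dots,\ (z_1,\dots,z_1^n),\quad \big(r^{\frac1{n+1}},\dots,r^{\frac n{n+1}}\big),\quad (rz_1^{-n},\dots,rz_1^{-1}),\ \dots,\ (rz_k^{-n},\dots,rz_k^{-1}).$$

The resulting finite list is increasing for $\prec$. Take $T$ so large that Descartes' rule holds for all its sublists and all the $z_j$ are increasing.

Let $f\in V$ be extreme, with highest term $f_d$. By Lemma 2, it has exactly $d$ zeros in $[T,\infty)$. Insert the new germs one at a time. As in Lemma 3, each insertion splits a function into two functions with the same zeros, from adjacent windows. One inherits the lowest coefficient and the other the highest. By alternation, both have a positive highest coefficient, so both are nonnegative. Hence $f$ is a sum of nonnegative functions, each spanned by at most $n+1$ consecutive members of the list. There are two kinds of windows.

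*Windows containing no $f_i$.* Such a window meets at most two adjacent blocks. Up to a fixed positive factor, it consists of exponential polynomials in a single variable $z_j$. Proposition 1 applies.

*Windows containing some $f_i$.* Such a window lies in $f_i\cdot\{\ell_{i-1}^{-n},\dots,\ell_{i-1}^{-1},1,\ell_i,\dots,\ell_i^n\}$. For $0<i<n$, division by $f_i\ell_i^n$ gives tame functions of $s$ asymptotic to $s^{2n},\dots,s,1$. Lemma 6 applies for large $T$. For $i=0$ or $i=n$, only one side is present, and the window consists of $f_i$ times polynomials in one function. ∎

*Proof of Theorem 1.* Consider one open interval of the partition of $\Omega$, and a point $x_0$ of its closure in $[-\infty,\infty]$. On each relevant side of $x_0$, the substitution $x=x_0\pm1/x'$ (or $x=\pm x'$) turns the data into germs in $\mathcal H$. By Proposition 2, the nonnegative functions in their span are certified on a punctured one-sided neighborhood of $x_0$. By compactness, finitely many such neighborhoods and points cover $\Omega$. We glue the certificates and apply Lemma 1. ∎

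## 5. The newsvendor problem with three moments

The proof of Theorem 2 rests on the following idea. An RE cone contributes a fixed minimum amount of curvature for each unit of transcendental behavior it represents. With three moments, there are nonnegative functions whose curvature at a zero tends to $0$ while their transcendental part does not.

### 5.1. Derivations

The structure $\mathbb R_{\exp}$ is o-minimal (Wilkie 1996). It therefore has definable choice, and the germs at $0^+$ of its definable functions of $z$ form a field $\mathbb F$. This field is closed under $d/dz$, and its members have limits in $[-\infty,\infty]$.

**Lemma 9 (After Ax 1971).** *Let $\Gamma\subset\mathbb F/\mathbb R$ be a finite-dimensional $\mathbb Q$-subspace, and let $\theta:\Gamma\to\mathbb R$ be $\mathbb Q$-linear. There is an $\mathbb R$-linear derivation $D$ of $\mathbb F$ such that $Dz=0$ and $De^\beta=e^\beta(D\beta+\theta(\beta))$ for all $\beta\in\Gamma$.*

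*Proof.* For a basis $(\beta_j)$ of $\Gamma$, consider the Kähler differentials $\omega_j=e^{-\beta_j}d(e^{\beta_j})-d\beta_j$ of $\mathbb F$ over $\mathbb R$. We claim that they are linearly independent over $\mathbb F$.

The Lie derivative along $d/dz$ annihilates each $\omega_j$. So a shortest linear relation, with one coefficient equal to $1$, has real coefficients. We use Proposition 4 of Rosenlicht (1976): if $\sum c_i\,du_i/u_i+dv=0$ with $\mathbb Q$-independent real $c_i$, then every $u_i$ is algebraic over $\mathbb R$. After writing the coefficients in a $\mathbb Q$-basis, we find that a nontrivial product of integer powers of the $e^{\beta_j}$ is constant. This contradicts the choice of the $\beta_j$.

Hence some derivation $D_0$ takes the value $\theta(\beta_j)$ on each $\omega_j$. Put $D=D_0-(D_0z)\,d/dz$. ∎

### 5.2. Proof of Theorem 2

By projection, we may discard all other moment functions. Put $z=x-q$ in cases 1 and 2, and $z=\log(x/q)$ in cases 3 and 4. For $z>0$, the data span $U(\boldsymbol\lambda)$, where in the four cases

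$$\boldsymbol\lambda=\{0,0,0,t\},\qquad\{0,0,t,t'\},\qquad\{0,1,1,2\},\qquad\{0,1,2,t\}.$$

For $v>0$, let $f_v\in U(\boldsymbol\lambda)$ have norm one, have the zeros $0,v,v$, and be nonnegative for $z\ge0$. For large $K$, the function $f_v+K(q-x)_+$ is nonnegative on all of $\mathbb R_+$. It lies in the span of the data.

*A factorization.* Suppose that an exact formulation exists. Replace each cone by the smallest face containing all its feasible values, and restrict $\xi$ to the span of the feasible set. Faces of semidefinite cones are semidefinite cones, and proper faces of $\mathcal K_1$ are polyhedral. We may thus assume that the constraints are $A_0\xi\succeq0$ and $A_i\xi\in\mathcal K_1$ for $i\ge1$, and that they are strictly feasible.

Choose a definable feasible lift $\xi(z)$ of $\mathbf h$. By conic duality, $f_v(z)=\sum_i\langle y_i,A_i\xi(z)\rangle$ for $z>0$, where the $y_i$ lie in the dual cones and depend on $v$.

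On a small interval $(0,\tau)$ independent of $v$, each $A_i\xi$ with $i\ge1$ is of one of two types. Either it stays in the relative interior of one face, or it equals $a_i\cdot(1,e^{\alpha_i},-\alpha_i)$ for definable $C^2$ functions $a_i>0$ and $\alpha_i$. Let $v<\tau$. Every term of the sum vanishes at $v$, so terms of the first type vanish identically. With $P=(A_0\xi)^{1/2}$ and $E(u)=e^u-1-u$, we obtain

$$f_v(z)=\|y_0^{1/2}P(z)\|_F^2+\sum_ic_i\,a_i(z)\,E\big(\alpha_i(z)-\alpha_i(v)\big),\qquad c_i\ge0 .\tag{2}$$

The first term is nonnegative and vanishes at $v$. Therefore

$$f_v''(v)\ge\sum_ic_i\,a_i(v)\,\alpha_i'(v)^2 .\tag{3}$$

*Applying a derivation.* Fix a $\mathbb Q$-linear map $\sigma:\mathbb R\to\mathbb R$. Let $\Gamma$ be spanned by the $\alpha_i$ and the $\lambda z$ with $\lambda\in\boldsymbol\lambda$. Define $\theta(\beta)=\sigma(\beta'(0^+))$ on the subspace where this limit is finite, and extend $\theta$ linearly to $\Gamma$. For each $i$, either $\theta(\alpha_i)=0$, or $\alpha_i'$ is bounded away from zero near $0$. After shrinking $\tau$, we have $|\theta(\alpha_i)|\le C\alpha_i'(v)^2$ for $v<\tau$.

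The derivation of Lemma 9 acts on $U(\boldsymbol\lambda)$ by $D(z^je^{\lambda z})=\sigma(\lambda)z^je^{\lambda z}$. The identities (2) are real linear relations among a fixed finite list of products of germs. These relations form a finite-dimensional space. So their images under $D$, expanded by Leibniz's rule, hold on one common interval $(0,\tau)$. Evaluating at $z=v$ and using (3) gives

$$|(Df_v)(v)|=\Big|\sum_ic_i\,a_i(v)\,\theta(\alpha_i)\Big|\le Cf_v''(v).$$

*The contradiction.* As $v\to0$, a subsequence of $f_v$ tends to a nonzero $f$ with a triple zero at $0$, and $(Df)(0)=0$. This $f$ spans the common kernel of the functionals $f(0),f'(0),f''(0)$. Hence there is a polynomial $p$ of degree at most $2$ such that $(Du)(0)=(p(d/dz)u)(0)$ for all $u\in U(\boldsymbol\lambda)$. Equivalently, for each exponent $\lambda$,

$$p(\lambda)=\sigma(\lambda),\qquad p^{(j)}(\lambda)=0\quad\text{for }1\le j<\operatorname{mult}(\lambda).$$

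In cases 1–3, let $\sigma$ be the identity. Case 1 requires both $p=0$ and $p(t)=t$. In cases 2 and 3, $p$ must be the identity, but $p'$ must vanish at the repeated exponent. In case 4, choose $\sigma(1)=0$ and $\sigma(t)=1$. Then $p=0$ and $p(t)=1$. Each case is impossible. ∎

## 6. Conclusion

Operator relative entropy cones give exact formulations for all univariate moment problems with piecewise exp-log data. Semidefinite and scalar RE cones already fail with three moments.

Two questions remain. The first is how small the formulations can be. The second is whether Theorem 1 extends to all univariate data definable in $\mathbb R_{\exp}$, including implicitly defined functions.

## Appendix. Proof of Lemma 4

All certificates here are stationary, and all constants are independent of $f$ and $x$. A *Laurent polynomial* means one in a fixed $e^{\varepsilon x}$, with exponents in a fixed range. By Corollary 1, pointwise inequalities between functions $L_0+xL_1$, with $L_0,L_1$ Laurent, are certified. A nonnegative Laurent polynomial is a sum of squares in $e^{\pm\varepsilon x/2}$, so we may multiply certified inequalities by it.

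We use induction on $m$, for all $N$ simultaneously. Corollary 1 covers $m\le1$. Let $m\ge2$ and let $f$ be extreme. We may assume that its $x^m$ coefficient is nonzero. After lowering $N$, we may assume the same for $e^{Nx}$. We also assume $N\ge1$, since nonnegative polynomials are sums of squares.

By Lemma 2, $f$ has $m+N=2k$ zeros $v_1\le\dots\le v_{2k}$, which come in pairs $v_{2i-1}=v_{2i}=:u_i$. Translate so that $v_{m+1}=u_j=0$, where $j=\lfloor m/2\rfloor+1$. Put

$$P=\prod_{i\le m}\frac{v_i-x}{1+|v_i|},\qquad\xi_i=\frac{x-u_i}{1+|u_i|},\qquad d=\prod_{i\le k}\min\{1,|x-u_i|\}.$$

Scale $f$ by a positive constant so that its $x^m$ coefficient equals that of $P$. We will subtract a certified minorant with the same coefficient.

### A.1. An integral representation

Let $b_l$ be the coefficient of $e^{lx}$ in $f$. Let $\pi$ be the convolution of the functions $(1+|v_i|)e^{v_it}\mathbf 1_{t>0}$ for $i\le m$. Since $f$ vanishes at $v_1,\dots,v_m$, the Hermite–Genocchi formula for divided differences gives

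$$\frac fP=1+(-1)^m\sum_{l=1}^Nb_l\psi_l,\qquad\psi_l(x)=\int_0^le^{(l-t)x}\pi(t)\,dt .\tag{4}$$

*The $b_l$ are bounded.* For arbitrary real zeros, $f$ is determined by its $x^m$ coefficient and depends smoothly on the zeros. Suppose that the zeros are distinct, and let $\dot f=\partial f/\partial v_i$ with $i>m$. Then $\dot f\in U_{m-1,N}$ vanishes at the other zeros, and $\dot f(v_i)=-f'(v_i)\ne0$. Thus $\dot f$ is saturated and $\dot f/f<0$ for $x>v_i$. It follows that $\dot b_N/b_N<0$.

Both $f^{(m+1)}$ and $\dot f^{(m)}$ are sums of $N$ exponentials with $N-1$ zeros. So both $(b_l)$ and $(\dot b_l)$ alternate in sign, and every $|b_l|$ decreases in $v_i$. By continuity, it suffices to bound the $b_l$ when $v_{m+1}=\dots=v_{2k}=0$.

In that case, (4) vanishes to order $N$ at $0$. This is a linear system for $(b_l)$ with a fixed right-hand side and matrix $(\psi_l^{(r)}(0))_{0\le r<N,\,1\le l\le N}$. The matrix extends continuously to $(v_1,\dots,v_m)\in[-\infty,0]^m$. Indeed, as $v_i\to-\infty$, the corresponding factor of $\pi$ tends to the unit mass at $0$.

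The extended matrix is nonsingular everywhere. With $m'$ finite nodes, a kernel vector would give a nonzero member of $U_{m'-1,N}$ with $m'+N$ zeros, which is too many. Compactness now bounds the $b_l$.

Write (4) as $f/P=1+\int_0^N\sigma(s)e^{sx}ds$, where $\sigma(s)=(-1)^m\sum_lb_l\pi(l-s)$. For $t\in[\frac12,N]$, one of the $m$ convolution variables in $\pi(t)$ is at least $1/(2m)$. Hence

$$|\sigma|\le C_0\vartheta\ \text{ on }[0,\tfrac12],\qquad\vartheta=e^{v_m/(4m)}\le1 .$$

Put $R(s)=1+\int_0^s\sigma$ on $[0,N]$, extended by zero. Fix a positive rational $s_0\le\min\{\frac12,\frac1{2C_0}\}$. Then

$$R(s)\ge1-C_0\vartheta s\ge\tfrac12\qquad(0\le s\le s_0).\tag{5}$$

Since $f/P$ vanishes at $0$, we have $R(N)=0$ and $f/P=-x\int R(s)e^{sx}ds$. Let $K_i(s)=e^{-v_is}\mathbf 1_{s>0}$ and $\rho=R*K_{m+2}*\dots*K_{2k}$. Convolution with $K_i$ divides the transform by $v_i-x$. It keeps the support in $[0,N]$, because the transform vanishes at $v_i$. Thus

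$$f=Q\int_0^N\rho(s)e^{sx}ds,\qquad Q=P\prod_{i>m}(v_i-x)\ge0 .\tag{6}$$

The function $\rho$ is an exponential B-spline, and $\rho\ge0$ by the usual Rolle argument. Passing from $\rho$ to $R$ applies $N-1$ operators $d/ds+v_i$ to continuous functions that vanish at both ends. Each application adds a sign change. A further $m$ such operators, applied to continuous functions that vanish at $N$, lose none. They produce an exponential times a step function with $N$ steps, which has at most $N-1$ sign changes. So $\rho$ has no sign change, and it is positive just to the right of $0$.

### A.2. A minorant in product form

Fix a positive rational $\delta\le1/(4m)$ with $(N+2)\delta\le s_0/4$. Define

$$G=\prod_{i<j}\xi_i^2\cdot H\cdot\prod_{i>j}\big(1-e^{\delta(x-u_i)}\big)^2,$$

where $H$ and an auxiliary function $\tilde R$ depend on the parity of $m$.

*If $m$ is odd*, let $H=(e^{\delta x}-1-\delta x)/\delta$ and $\tilde R(s)=(1-s/\delta)\mathbf 1_{[0,\delta]}(s)$. By (5), $\tilde R\le R$ on $[0,s_0]$.

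*If $m$ is even*, let $\kappa=2C_0$ and $\chi(s)=e^{(\delta-s)v_m}\mathbf 1_{[0,\delta]}(s)$, and put

$$H=\frac{(1-e^{\delta x})^2}{2}\Big[1+\Big(1-\kappa\,\frac{e^{\delta x}-e^{\delta v_m}}{x-v_m}\Big)^2\Big],\qquad\tilde R=\mathbf 1_{[0,\delta]}+\mathbf 1_{[0,\delta]}*\Big(\frac{\kappa^2}2\chi*\chi-\kappa\chi\Big).$$

The denominator in $H$ cancels against $\xi_{j-1}^2$. We have $\kappa\delta\le1$, and on $[0,\delta]$ we have $\vartheta\le\chi\le1$ and $\chi*\chi\le\delta\chi$. Hence $\tilde R\le1-C_0\vartheta s$ on $[0,\delta]$, and $\tilde R\le\kappa^2\delta^2/2\le\frac12$ beyond $\delta$. Again $\tilde R\le R$ on $[0,s_0]$.

In both cases, $G=Q\int\gamma(s)e^{sx}ds$, where $\gamma$ is the convolution of $\tilde R$ with the functions $K_i\mathbf 1_{[0,\delta]}$, $i\ge m+2$. The support of $\gamma$ lies in $[0,s_0/4]$, and $\gamma\le\rho$ everywhere. On $[s_0/2,s_0]$, (5) gives $\rho\ge c/\prod_{i>m}(1+v_i)$. Also, $|\xi_i|\ge\min\{1,|x-u_i|\}/(2+|x|)$. So (6) yields

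$$f-G\ge c\,d^2\,e^{3s_0x/4+s_0|x|/8}.\tag{7}$$

Expanding the product gives $G=G_0+G_1$. Here $G_0$ is a polynomial of degree $m$ with the same $x^m$ coefficient as $f$. The function $G_1$ is a combination of the terms $x^re^{l\delta x}$, with $0\le r\le m$ and $1\le l\le N+2$. Its coefficients are bounded, because $u_i\ge0$ for $i>j$ and $v_m\le0$. It remains to remove the powers of $x$ from $G_1$.

### A.3. Two margins

For $0<\varepsilon\le1$ and $w=e^{\varepsilon x}$, define the Laurent polynomials

$$a_\varepsilon(u)=\frac{(w-e^{\varepsilon u})^2}{w(1+e^{\varepsilon u})^2}=\frac{\sinh^2(\varepsilon(x-u)/2)}{\cosh^2(\varepsilon u/2)},\qquad A_\varepsilon=\prod_{i\le k}a_\varepsilon(u_i).$$

Writing $\sinh=\tanh\cdot\cosh$ gives

$$c_\varepsilon\,d^2e^{-k\varepsilon|x|}\le A_\varepsilon\le d^2e^{k\varepsilon|x|}.\tag{8}$$

Let $\varepsilon_0$ be small, with $1$, $\delta/2$ and $s_0/4$ integer multiples of it. Put $B_-=A_{\varepsilon_0}e^{\delta x/2}$ and $B_+=A_{\varepsilon_0}e^{3s_0x/4}$. We claim that, for some $c_1>0$ depending on $\varepsilon_0$,

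$$2c_1B_-\sqsubseteq G,\qquad 2c_1B_+\le f-G .\tag{9}$$

The second inequality follows from (7) and (8). For the first, write $w=e^{\varepsilon_0x}$ and $a=a_{\varepsilon_0}$. We bound the factors of $G$ separately.

For $i<j$, put $b=w-e^{\varepsilon_0u_i}$ and $\varphi=2(1+w)\xi_i$. Since $u_i\le0$,

$$0\le\frac b{\xi_i}=\varepsilon_0(1+|u_i|)\int_0^1w^{1-t}e^{\varepsilon_0tu_i}dt\le2(1+w).$$

So $b(\varphi-b)\ge0$, and Corollary 1 certifies this inequality. The identity $\varphi^2-b^2=(\varphi-b)^2+2b(\varphi-b)$ then gives

$$w\,a(u_i)\sqsubseteq b^2\sqsubseteq4(1+w)^2\xi_i^2 .$$

For $i>j$, the inequality $w\,a(u_i)\le(1-e^{\delta(x-u_i)})^2$ holds pointwise, and so it is certified.

For the middle factor, let $H_0=H$ if $m$ is odd, and $H_0=(1-e^{\delta x})^2/2$ if $m$ is even. In the even case, replacing $H$ by $H_0$ removes a square from $G$. If $k\varepsilon_0\le\delta/2$, comparison at $0$ and $\pm\infty$, together with Corollary 1, gives

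$$c\,(1+w)^{2(j-1)}w^{1-k}e^{\delta x/2}a(0)\sqsubseteq H_0 .$$

Apply this bound first, and then the bounds for the other factors, one at a time. At each stage the unchanged factors form a square. This proves (9).

### A.4. Removing the powers of $x$

Let $\varepsilon=\varepsilon_0/M$ for a large integer $M$, and now put $w=e^{\varepsilon x}$. Regard $B=A_\varepsilon\,a_\varepsilon(0)^k$ as a Laurent polynomial in $w$. Since $(s+e^{\varepsilon u})(s+1)\ge s(1+e^{\varepsilon u})$, we have $B(-s)\ge4^{-k}$ for $s>0$. Define

$$L=\frac1\varepsilon\int_0^\infty\frac{w-1}{(1+s)(w+s)}\Big(1-\frac{B(w)}{B(-s)}\Big)ds .$$

The pole at $w=-s$ cancels, so $L$ is a Laurent polynomial in $w$ with exponents in $[-2k,2k]$. Without the last factor, the expression equals $x$. Hence $|x-L|\le4^kB|x|$.

Put $U=2\varepsilon_0^{-1}\cosh(\varepsilon_0x)\ge\max\{1,|x|\}$ and $\Delta=4^kBU$. Corollary 1 gives $\pm(x-L)\sqsubseteq\Delta$ and $\pm x\sqsubseteq U$. The identity

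$$(U+x)^2(U-x)+(U-x)^2(U+x)=2U^3-2Ux^2$$

shows that $x^2\sqsubseteq Ux^2\sqsubseteq U^3$. It follows that $x^{2i}\sqsubseteq U^{3i}$.

For $1\le r\le m$, write $x^r-L^r=(x-L)p$, where $p=\sum_{i<r}x^iL^{r-1-i}$. Multiplying $\Delta\mp(x-L)$ by $(1\pm p)^2$ and adding, and doing the same with $-p$ in place of $p$, we obtain

$$\pm(x^r-L^r)\sqsubseteq\tfrac12\Delta(1+p^2)\sqsubseteq C\Delta(U^3+L^2)^m .$$

Let $G^\sharp$ arise from $G_1$ by replacing each $x^re^{l\delta x}$ with $L^re^{l\delta x}$. Then $\pm(G_1-G^\sharp)\sqsubseteq\Theta$ for the Laurent polynomial

$$\Theta=C\Delta(U^3+L^2)^m\sum_{l=1}^{N+2}e^{l\delta x}.$$

By (8), the bound $a_\varepsilon(0)\le\varepsilon^2x^2e^{\varepsilon|x|}$, and $|L|\le U+\Delta$,

$$\Theta\le C\varepsilon^2d^2e^{C_1\varepsilon_0|x|}\big(e^{\delta x}+e^{s_0x/4}\big).$$

Here $C_1$ depends only on $m$ and $k$, and $C$ does not depend on $\varepsilon$.

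Fix $\varepsilon_0$ so small that (9) holds, that $(C_1+k)\varepsilon_0\le\delta/2$, and that all exponents in $G^\sharp$ and $B_\pm$ are positive. By (8), $\Theta\le C\varepsilon^2(B_-+B_+)$. Then fix $\varepsilon$ so small that $\Theta\le c_1(B_-+B_+)$. This is an inequality between Laurent polynomials, so it is certified.

Finally, put $\tilde G=G_0+G^\sharp-c_1B_-+c_1B_+$. By (9),

$$0\sqsubseteq G-2c_1B_-\sqsubseteq\tilde G\le G+2c_1B_+\le f .$$

The nonnegative function $f-\tilde G$ is a polynomial of degree at most $m-1$ plus a polynomial in $e^{\varepsilon x}$ of bounded degree. After rescaling $x$, it lies in a fixed space $U_{m-1,N'}$, so it is certified by induction. Hence $f=\tilde G+(f-\tilde G)$ is certified. The certificate is stationary, so we may undo the translation. ∎
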